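# An arithmetic obstruction to the sampling of operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of operators with bandlimited symbols is identifiable if one input determines its members stably. It can be sampled if that input can be a weighted delta train. We show that these notions differ. There are spreading supports of area one, bounded by a rectifiable Jordan curve and arbitrarily close to the unit square, for which one input identifies the operators isometrically but no delta train of finite sampling rate identifies them, whatever its nodes and weights. The obstruction is the Sah–Arnoux–Fathi invariant of the interval exchange that matches the top of the support with its bottom.

It follows that all tiles of a lattice of covolume one can be sampled at a finite rate if and only if the lattice contains a nonzero vector on the frequency axis. A sufficient condition of Pfander and Walnut is thus also necessary. For tiles with parabolic edges we prove the obstruction for trains with finitely many gap lengths. We also find bounded open sets of arbitrarily small area that are identifiable but admit no delta train of any rate.

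## I. Introduction

This paper asks whether anything is lost when the input used to identify an operator must be a delta train. Such trains have been the standard probes for time-varying channels since the work of Kailath [9]. For compact spreading supports of area less than one they always suffice. We show that at area one they do not, and we find an invariant that is responsible.

### A. Identifiers and delta trains

Write $T_tf(x)=f(x-t)$ and $M_\nu f(x)=e^{2\pi i\nu x}f(x)$. For a bounded measurable set $S\subseteq\mathbb R^2$, the space $OPW^2(S)$ consists of the operators
$$H=\iint\eta(t,\nu)\,T_tM_\nu\,dt\,d\nu,\qquad \eta\in L^2(S),$$
with the Hilbert–Schmidt norm $\|H\|=\|\eta\|_2$.

**Definition 1.1.** A distribution $g$ *identifies* $OPW^2(S)$ if there are constants $0<A\le B<\infty$ with
$$A\|H\|\le\|Hg\|_{L^2}\le B\|H\|,\qquad H\in OPW^2(S).$$
The ratio $B/A$ is the *condition number*. A *delta train* is a sum $g=\sum_{\lambda\in\Lambda}c_\lambda\delta_\lambda$ with $\Lambda\subseteq\mathbb R$ locally finite and all $c_\lambda\ne0$. Its *sampling rate* is
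$$D(\Lambda)=\liminf_{r\to\infty}\ \inf_x\frac{\#(\Lambda\cap[x,x+r])}{r}.$$

We assume neither periodicity nor separation of the nodes.

### B. Lattice tiles

Let $\Gamma$ be a lattice of covolume one. A *tile* of $\Gamma$ is a compact set whose $\Gamma$-translates cover the plane with overlaps of measure zero. Every tile is identified isometrically by the image of $\sum_n\delta_n$ under a metaplectic operator [10], [17].

Pfander and Walnut [17, Theorem II.18 and its proof] showed that this image is a delta train when $\Gamma=(a_{ij})\mathbb Z^2$ with $a_{11}\ne0$ and $a_{12}/a_{11}$ rational. Equivalently, $\Gamma$ contains a nonzero vector on the $\nu$-axis. In that case $\Gamma$ has a basis $(T,s)$, $(0,1/T)$, and the identifier is
$$g=\sqrt T\sum_n e^{\pi iTsn^2}\delta_{nT}.\tag{1}$$

One might expect the rationality condition to be an artifact of the construction. A given set has many identifiers, and a train with irregular nodes might replace the metaplectic one. We show that the condition cannot be removed.

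### C. Relation to other work

Following Kailath [9] and Bello [2], it was proved in [10], [16] that a periodically weighted train identifies $OPW^2(S)$ when $S$ is compact and $|S|<1$. No input does so when $S$ is open and $|S|>1$. Wider operator classes are treated in [15], and irregular nodes in [7].

The closest result to ours is [17, Example II.20]. It gives a parallelogram of area one that is identified by an equally spaced train, but not by one with periodic weights. For separated nodes and closed $S$, [17, Theorem I.6] bounds the sampling rate below by the bandwidth of $S$. That bound is finite for every bounded set. We know of no earlier result that excludes all trains of finite rate for a bounded identifiable support.

For exponential systems, boundary effects at critical density rule out Riesz bases on certain subsets of the line [11] and on the disk and the triangle [13], [20]. Ortega-Cerdà [13] uses an invariant measure on weak limits of translates, and Persico [14] uses such measures to pass from critical sampling sets to bases. Section III-C follows this approach, with a dimension count in the manner of Landau [12]. The obstructions in [11], [13], [20] exclude every basis. Ours has to distinguish one kind of identifier from another.

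The invariant we use is due to Sah and to Arnoux and Fathi [1]. We detect it with the usual winding number associated with a trace and a derivation [4], which is related to the index map on full groups [5]. The transfer operator of Section III-D is a version of Livšic's characteristic function. The fourth-moment estimate in Lemma 3.7 is the classical one for $B_2$ sets [18].

## II. Main results

### A. Exchange domains

Let $I=[0,|I|)$ be partitioned into half-open intervals $I_1,\dots,I_p$. An *interval exchange* is a bijection $\theta:I\to I$ with $\theta t=t+\tau_j$ on $I_j$. Its Sah–Arnoux–Fathi invariant is
$$\operatorname{SAF}(\theta)=\sum_j|I_j|\otimes\tau_j\in\mathbb R\otimes_{\mathbb Q}\mathbb R .$$
It vanishes exactly when $\sum_j|I_j|\,\ell(\tau_j)=0$ for every additive map $\ell:\mathbb R\to\mathbb R$.

**Definition 2.1.** A *profile* is a bounded, right-continuous, piecewise monotone function $\alpha$ on $I$. Given numbers $h_j>\sup\alpha-\inf\alpha$, put $\beta(t)=\alpha(\theta t)+h_j$ on $I_j$. The *exchange domain* $S$ is the closure of
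$$\{(t,\nu):t\in I,\ \alpha(t)\le\nu\le\beta(t)\}.$$
The profile is *rigid* if, for each $\gamma\neq0$, every level set of $\alpha(t+\gamma)-\alpha(t)$ has measure zero.

The boundary of $S$ is a rectifiable Jordan curve, and $|S|=\sum_jh_j|I_j|$. The construction resembles Veech's zippered rectangles [19].

Bounded strictly convex or strictly concave profiles are rigid. For another example, let $q_1,q_2,\dots$ be the points $|I|\cdot(\frac12,\frac14,\frac34,\frac18,\dots)$ and fix $\varepsilon>0$. The *staircase* is
$$\alpha(t)=\sum_{q_n\le t}\epsilon_n,\qquad \epsilon_n=\varepsilon\,10^{-n^2}.\tag{2}$$
It is rigid, because $\alpha(t+\gamma)-\alpha(t)$ determines which $q_n$ lie between $t$ and $t+\gamma$.

**Theorem 2.2.** *Let $S$ be an exchange domain of area one with $\operatorname{SAF}(\theta)\ne0$.*

*(a) If the profile is a staircase, then no delta train of finite sampling rate identifies $OPW^2(S)$. Moreover, for all $D,\kappa<\infty$ there is a compact set $K\subseteq\operatorname{int}S$ such that no train of rate at most $D$ identifies $OPW^2(K)$ with condition number at most $\kappa$.*

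*(b) If the profile is rigid, then $OPW^2(S)$ is not identified by any train whose consecutive nodes have only finitely many distinct gaps.*

### B. Lattices whose tiles can be sampled

**Theorem 2.3.** *For a lattice $\Gamma$ of covolume one, the following are equivalent.*

*(i) $\Gamma$ contains a nonzero vector on the $\nu$-axis.*

*(ii) One equally spaced train identifies $OPW^2(S)$ isometrically for every tile $S$ of $\Gamma$.*

*(iii) For every tile $S$ bounded by a rectifiable Jordan curve, some train of finite rate identifies $OPW^2(S)$.*

*(iv) For every tile $S$ bounded by finitely many segments and parabolic arcs, some train with finitely many gap lengths identifies $OPW^2(S)$.*

**Example 2.4.** Let $I=[0,1)$, $0<\zeta<1$ and $\theta t=t+\zeta \bmod 1$. Let $\alpha$ be the staircase with $\varepsilon\le1$, and let $S$ be the closure of
$$\{(t,\nu):0\le t<1,\ \alpha(t)\le\nu\le1+\alpha(\theta t)\}.$$
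This set is within $\varepsilon$ of the unit square and tiles with the lattice generated by $(1,0)$ and $(-\zeta,1)$. For every $\zeta$, the space $OPW^2(S)$ is isometrically identifiable. A train of finite rate identifies it if and only if $\zeta$ is rational.

**Remark 2.5.** (1) The bandwidth in Example 2.4 is at most $1+\varepsilon$, but for irrational $\zeta$ no finite rate suffices.

(2) The obstruction is visible below area one. Every compact $K\subseteq\operatorname{int}S$ can be sampled by [16] and has an identifier with condition number one. For irrational $\zeta$, the rate or the condition number of a train must nevertheless become unbounded as $K$ exhausts $\operatorname{int}S$.

(3) Identifiability is invariant under rotations of the time-frequency plane, but sampling at a finite rate is not. After a quarter turn, the set in Example 2.4 is identified by a train of the form (1).

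### C. Open sets of small area

Without compactness there is a simpler obstruction, and it applies to trains of every rate.

**Theorem 2.6.** *For every $\varepsilon>0$ there is a bounded open set $S$ with $|S|<\varepsilon$ such that $OPW^2(S)$ is identifiable with condition number less than $1+\varepsilon$, but is identified by no delta train.*

## III. Proofs of Theorems

Sections A–F prove Theorem 2.2. From an identifying train we construct invertible operators $X_r$, $r>0$, which carry data from the bottom of $S$ to its top. They have an index that does not depend on $r$. Letting $r\to0$ shows that the index is zero. Letting $r\to\infty$ shows that it equals $-\sum_j|I_j|\ell(\tau_j)$.

The letter $C$ denotes constants that may change from line to line.

### A. Local estimates for delta trains

We represent $\eta\in\mathcal H=L^2(\mathbb R^2)$ also by
$$m(y,t)=\int\eta(t,\nu)e^{2\pi i\nu y}\,d\nu,$$
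viewed as a function $y\mapsto m(y)\in L^2(\mathbb R)$. For a train $g$,
$$\Phi m:=Hg=\sum_\lambda c_\lambda T_\lambda m(\lambda).$$

A function $F(t,\nu)$ acts on $\mathcal H$ by multiplying $\eta$, and we put $P=\chi_S$. For $z=(\xi,u)$, the multiplier $e_z=e^{2\pi i(\xi t+u\nu)}$ acts by $(e_zm)(y)=M_\xi m(y+u)$. A bounded function $a(y)$, whose values are operators on $L^2(\mathbb R)$, acts on $m(y)$ pointwise.

**Lemma 3.1.** *Suppose that a train satisfies the upper bound $B$ on an open rectangle $J_1\times J_2$. For $\psi\in C_c^\infty(\mathbb R)$, put*
$$\Psi(y)=\sum_\lambda c_\lambda\psi(\lambda-y)T_\lambda .$$
*Then $\sup_y\|\Psi(y)\|\le CB$, where $C$ depends only on $\psi$ and the rectangle.*

*Proof.* We must bound $\sum c_\lambda\psi(\lambda-y)e^{-2\pi i\xi\lambda}$ uniformly in $y$ and $\xi$. Choose $0\neq f\in C_c^\infty(J_1)$, and choose $\phi$ with $\hat\phi\in C_c^\infty(J_2)$ and $\phi(0)\ne0$. Apply $\Phi$ to $m(\cdot)=\phi(\cdot-y)M_\xi f$ and pair the result with $M_\xi T_yf$. This proves the bound for $\psi_0(s)=\phi(s)\langle T_sf,f\rangle$.

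Any other $\psi$ is a finite sum of translates of $\psi_0$ multiplied by functions in $C_c^\infty$. Expanding these functions in Fourier integrals proves the bound for $\psi$. ∎

In particular, $\Psi$ is Lipschitz in norm and $\sum_{|\lambda-y|\le1}|c_\lambda|^2\le C$. Also, $g$ lies in a ball of the modulation space $M^\infty$ whose radius is at most $CB$. Such balls are translation invariant, and are compact and metrizable in the topology of $\mathcal S'$ [6].

Fix a bounded rectangle containing $S$. Choose $\psi$ with $\hat\psi\ne0$ on its closed frequency range, and choose $\varphi\in C_c^\infty(\mathbb R^2)$ equal to $1/\hat\psi(\nu)$ on the rectangle. For spreading functions supported there,
$$\Phi m=\int\Psi(y)(\varphi m)(y)\,dy.\tag{3}$$
The integrand is supported within a bounded distance of $y$. By Cauchy–Schwarz, for any measurable $J$,
$$\|\chi_J\Phi m\|^2\le C\int_{J+[-C,C]}\|(\varphi m)(y)\|^2dy.\tag{4}$$

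### B. An index for sums of weighted translations

Let $\mathcal N_0$ be the algebra of finite sums $X=\sum_\gamma X_\gamma T_\gamma$, where each $X_\gamma\in L^\infty(\mathbb R)$ has bounded support. Let $\mathcal N$ be its closure in operator norm on $L^2(\mathbb R)$.

For $X\in\mathcal N$, the function $\xi\mapsto M_\xi XM_{-\xi}$ is almost periodic in norm. Its Fourier–Bohr coefficients
$$X_\gamma T_\gamma=\operatorname*{Mean}_\xi\,e^{-2\pi i\xi\gamma}M_\xi XM_{-\xi}\tag{5}$$
define functions $X_\gamma$ with $\|X_\gamma\|_\infty\le\|X\|$. If $X\ge0$, then $X_0\ge0$, and $X_0=0$ only when $X=0$.

For a bounded interval $J$, put $\mathcal N(J)=\chi_J\mathcal N\chi_J$. The functional $\operatorname{tr}X=\int X_0$ is a positive trace on $\mathcal N(J)$, and
$$|\operatorname{tr}(XfT_\gamma)|\le\|X\|\|f\|_1 .$$

Fix an additive map $\ell:\mathbb R\to\mathbb R$. The formula $\partial(fT_\gamma)=\ell(\gamma)fT_\gamma$ defines a derivation of $\mathcal N_0$ with $\operatorname{tr}\circ\,\partial=0$. For a finite sum $Y$ that is invertible in $\mathcal N(I)$, put
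$$\operatorname{ind}Y=\operatorname{tr}(Y^{-1}\partial Y).$$
This is additive on products. It vanishes if $\|1-Y\|<1$, as one sees from the Neumann series and $\operatorname{tr}(V^k\partial V)=\operatorname{tr}\partial(V^{k+1})/(k+1)=0$.

For an invertible $X\in\mathcal N(I)$, define $\operatorname{ind}X=\operatorname{ind}Y$, where $Y$ is any finite sum in $\mathcal N(I)$ with $\|X-Y\|<1/\|X^{-1}\|$. Multiplying by a finite sum close to $X^{-1}$ shows that the choice of $Y$ does not matter. The resulting index is additive and locally constant.

The unitary $Uf=f\circ\theta$ equals $\sum_j\chi_{I_j}T_{-\tau_j}$, so
$$\operatorname{ind}U=-\sum_j|I_j|\,\ell(\tau_j).\tag{6}$$

A *Bohr neighborhood* is a set $\{\xi:|e^{2\pi i\xi\gamma}-1|<\delta\text{ for }\gamma\in F\}$ with $F$ finite and $\delta>0$.

**Lemma 3.2.** *Let $X_n\in\mathcal N(I)$ satisfy $\|X_n^{\pm1}\|\le\kappa$. Suppose that:*

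*(i) for each $\epsilon>0$ there is a Bohr neighborhood on which $\|[M_\xi,X_n]\|\le\epsilon$ for all large $n$;*

*(ii) $\|(X_n)_\gamma\|_1\to0$ for each $\gamma\ne0$.*

*Then $\operatorname{ind}X_n\to0$.*

*Proof.* Take the neighborhood for $\epsilon=1/(4\kappa)$. There is a trigonometric polynomial $k\ge0$ with mean one that is at most $1/(8\kappa^2)$ outside it. A normalized high power of $\sum_{\gamma\in F}(1+\cos2\pi\gamma\xi)$ will do. The finite sums
$$Y_n=\operatorname*{Mean}_\xi k(\xi)M_\xi X_nM_{-\xi}$$
satisfy $\|Y_n-X_n\|\le1/(2\kappa)$ for large $n$. Hence
$$|\operatorname{ind}X_n|=|\operatorname{ind}Y_n|\le2\kappa\sum_\gamma|\ell(\gamma)|\,\|(X_n)_\gamma\|_1,$$
where $\gamma$ runs over the finitely many frequencies of $k(-\xi)$. The right side tends to zero. ∎

### C. Reduction to a stationary train

Suppose that Theorem 2.2 fails. In case (a), there are compact sets $K_n$ exhausting $\operatorname{int}S$ and trains $g_n$ of rate at most $D$ that identify $OPW^2(K_n)$ with bounds $1,\kappa$. In case (b), take every $g_n$ to be the given train, suitably normalized.

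By Lemma 3.1, all translates of the $g_n$ lie in one ball of $M^\infty$, after we discard finitely many $n$. Choose $L_n\to\infty$ and $x_n$ such that $g_n$ has at most $(D+1)L_n$ nodes in $[x_n,x_n+L_n+1]$. Let $\mu$ be a weak limit of the distributions of $T_{-y}g_n$, with $y$ uniform in $[x_n,x_n+L_n]$. Then $\mu$ is translation invariant.

If $\eta\in C_c^\infty(\operatorname{int}S)$, then $H$ has a Schwartz kernel, so $g\mapsto Hg\in L^2$ is continuous on the ball. Such $\eta$ are dense in $L^2(S)$. Thus every $g\in\operatorname{supp}\mu$ identifies $OPW^2(S)$ with bounds $1,\kappa$.

The function $g\mapsto\#(\operatorname{supp}g\cap(0,1))$ is lower semicontinuous, so its integral is at most $D+1$. Almost every $g$ therefore has locally finite support. Derivatives of deltas cannot occur in $M^\infty$, so almost every $g$ is a train. In case (b), differences of its nodes lie in the locally finite difference set of the original train.

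We replace $\mu$ by an ergodic component with these almost sure properties. From now on $\Phi$ is extended by zero on $(P\mathcal H)^\perp$, and inverses of $\Phi^*\Phi$ are taken on $P\mathcal H$.

Call $L:L^2(I)\to P\mathcal H$ *elementary* if $Lf=f(t)k(t,\nu)\chi_S$, with $k$ and $\partial_\nu k$ bounded.

**Lemma 3.3.** *Let $g\in\operatorname{supp}\mu$ be a train, and let $L$ be elementary. Then $\Phi L$ and $\Phi(\Phi^*\Phi)^{-1}L$ belong to $\mathcal N$. The projection $P_g$ onto the range of $\Phi$ satisfies $P_g\mathcal N\subseteq\mathcal N$.*

*Proof.* Integration by parts gives $\|(\varphi Lf)(y)\|\le C\|f\|/(1+|y|)$. By (4), $\Phi L$ is the norm limit of the finite sums $\chi_{[-R,R]}\Phi L$. Next,
$$\Phi^*f=\sum_\lambda\bar c_\lambda(T_{-\lambda}f)(t)\,e^{-2\pi i\nu\lambda}\chi_S ,$$
and this sum is finite on each $L^2(J)$ with $J$ bounded. Hence $\Phi\Phi^*\mathcal N\subseteq\mathcal N$. The remaining assertions follow by approximating $(\Phi^*\Phi)^{-1}$ in norm by polynomials in $\Phi^*\Phi$. ∎

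**Lemma 3.4.** *For almost every $g$, the map $\Phi:P\mathcal H\to L^2(\mathbb R)$ is onto.*

*Proof.* Let $\rho_g$ be the coefficient of $P_g$ at $\gamma=0$, defined locally by Lemma 3.3. Then $0\le\rho_g\le1$. Put $\Omega=\beta-\alpha$. The elementary isometries
$$L_kf=f(t)\,\Omega(t)^{-1/2}e^{-2\pi ik\nu/\Omega(t)}\chi_S$$
have orthogonal ranges. We have $(L_kf)(y,t)=f(t)s_k(y,t)$, where
$$|s_k(y,t)|\le C/(1+|y-k/\Omega(t)|).$$

For $R\ge2$ and $k\ge0$, let $I^{(k)}=\{t\in I:k\le R\Omega(t)\}$ and $Y=\bigcup_k(I^{(k)}+k|I|)$. Since $|S|=1$, we have $|Y|\ge R$. The operator
$$V=\sum_k\Phi L_k\chi_{I^{(k)}}T_{-k|I|}\in\mathcal N$$
is bounded below by one on $L^2(Y)$. Its polar part $V'=V(V^*V)^{-1/2}$ satisfies $V'^*V'=\chi_Y$ and $V'V'^*\le P_g$. With $\chi=\chi_{[0,R]}$, we obtain
$$\int_0^R\rho_g\ge\operatorname{tr}(V'^*\chi V')\ge R-\operatorname{tr}\big(V^*(1-\chi)V\big).$$
The last trace equals
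$$\sum_k\int_{I^{(k)}}\ \sum_{\lambda+t\notin[0,R]}|c_\lambda|^2|s_k(\lambda,t)|^2\,dt\le C\log R,$$
where $C$ is independent of $g$.

The function $F(g)=\int_0^1(1-\rho_g)$ is Borel. Indeed, it is the mean over $\xi$ of $\langle(1-P_g)M_\xi\chi_{[0,1]},M_\xi\chi_{[0,1]}\rangle$, and $P_g$ is a limit of fixed polynomials in $\Phi\Phi^*$. Invariance of $\mu$ gives $R\int F\,d\mu\le C\log R$ for all integers $R\ge2$. Thus $\rho_g=1$ almost everywhere for almost every $g$, and then $P_g=1$. ∎

List the nodes as $\dots<\lambda_{-1}<0\le\lambda_0<\cdots$. Let $\mathcal D$ be the countable family of Borel functions
$$d(g)=\sum_jn_j\lambda_j(g),$$
where the sum is finite, $n_j\in\mathbb Z$ and $\sum n_j=0$. Let $G$ be a countable group containing every atom of the distribution of every $d\in\mathcal D$. In case (b) we also require $G$ to contain the original difference set, so that all values of $d$ lie in $G$.

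For a fixed train, write $d(y)=d(T_{-y}g)$. In case (a), put
$$N_k=2^k-1,\qquad R_k=1/\epsilon_{N_k},\qquad\delta_k=2^{-k}|I|,$$
$$\sigma_k^d(y)=\sup_s\frac1{R_k}\big|\{u\in[0,R_k]:d(y+u)\notin G,\ |d(y+u)-s|<\delta_k\}\big|.$$
Write $\operatorname{Av}f=\limsup_{L\to\infty}\frac1{2L}\int_{-L}^Lf$. The *density* of a set will mean $\operatorname{Av}$ of its indicator.

By Birkhoff's theorem, we may fix a train $g$ for which $\Phi$ is invertible and the following hold.

* **(E1)** For each $C$, the set of $y$ with more than $k$ nodes in $[y-C,y+C]$ has density tending to zero as $k\to\infty$.
* **(E2)** For each $d$, the set $\{y:d(y)\in G\setminus F\}$ has density tending to zero as the finite set $F$ increases to $G$.
* **(E3)** In case (a), $\operatorname{Av}\sigma_k^d\to0$ for each $d$.

To verify (E3), note that the distribution of $d$ has no atoms outside $G$. Partition $\mathbb R$ into finitely many nondegenerate intervals, each carrying at most $\epsilon$ of this part of the distribution. For large $k$, an interval of length $2\delta_k$ meets at most two of them. The ergodic theorem gives $\limsup_k\sigma_k^d(0)\le2\epsilon$ almost surely. Hence $\int\sigma_k^d(0)\,d\mu\to0$, and a second application of the ergodic theorem gives (E3).

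### D. The transfer operator

For $r>0$, put
$$b_r(x)=\frac{x+ir}{x-ir},\qquad Z_r=\Phi^{-1}b_r\Phi .$$
Then $\|Z_r^{\pm1}\|\le\kappa$ on $P\mathcal H$. For $r\ge0$, define elementary isometries
$$K_r^\pm f=f(t)\,n_r^\pm(t)\,e^{\mp2\pi r\nu}e^{2\pi it\nu}\chi_S,$$
where $n_r^\pm>0$ normalizes each vertical section. The *transfer operator* is
$$X_r=(K_r^-)^*Z_rK_r^+ .$$

**Lemma 3.5.** *For every $r>0$, the operator $X_r$ is invertible in $\mathcal N(I)$, with $\|X_r^{\pm1}\|\le\kappa$ and $\operatorname{ind}X_r=0$.*

*Proof.* A function $m\in P\mathcal H$ is orthogonal to the range of $K_r^\pm$ exactly when $m(\pm ir-t,t)=0$ for almost every $t$. By the Paley–Wiener theorem, multiplication by $b_r(y+t)$ maps the first of these subspaces bijectively onto the second. On the first subspace this multiplication agrees with $Z_r$, since
$$\Phi\big(b_r(y+t)m\big)=b_r\Phi m .$$
Passing to the quotients shows that $X_r$ is invertible, with inverse $(K_r^+)^*Z_r^{-1}K_r^-$.

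By Lemma 3.3, $X_r\in\mathcal N(I)$. It depends continuously on $r>0$ in norm, so its index is constant.

As $r\to0$, both $K_r^\pm$ converge in norm to $K_0:=K_0^\pm$. Thus $\|X_r-Y^*b_rY'\|\to0$, where
$$Y=(\Phi^{-1})^*K_0\in\mathcal N,\qquad Y'=\Phi K_0\in\mathcal N,\qquad Y^*Y'=1 .$$
Approximate $Y$ and $Y'$ by finite sums. Condition (i) of Lemma 3.2 holds because $b_r$ commutes with every $M_\xi$. Condition (ii) holds because $b_r\to1$ boundedly almost everywhere. The index is therefore zero. ∎

### E. Concentration at the boundary

Let $\mathcal G$ be the graph of $\alpha$ with the points over its discontinuities and over the endpoints of the intervals $\theta I_j$ removed. Put $\mathcal G_0=\mathcal G$ and
$$\mathcal G_j=\big(\mathcal G\cap(\theta I_j\times\mathbb R)\big)+(-\tau_j,h_j),\qquad 1\le j\le p.$$
These are disjoint subsets of $\partial S$. The rest of $\partial S$ lies on countably many vertical lines. Translation of $\eta$ by $(-\tau_j,h_j)$ is the operator $W_j=e^{2\pi ih_jy}T_{-\tau_j}$. Put $W_0=1$.

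Fix a sequence $1\le r_n\to\infty$ and a free ultrafilter $\omega$. Let $\mathcal H_\omega$ be the Hilbert space of bounded sequences $v=(v_n)$ in $\mathcal H$, modulo null vectors, with inner product $\lim_\omega\langle v_n,w_n\rangle$. Bounded sequences of operators act termwise. In particular we have $b=(b_{r_n}(y))$ and $Z=(Z_{r_n}P)$.

The multipliers in $C_0(\mathbb R^2)$ define a projection-valued measure $E$ on $\mathcal H_\omega$, with $E(\mathbb R^2)\le1$. We say that $v$ is *concentrated* on $Y$ if $E(Y)v=v$. In that case $v=(\chi_Ov_n)$ for every open $O\supseteq Y$.

Put $\Pi=E(\partial S)$ and $\mathcal T=E(\mathbb R^2)\mathcal H_\omega$. On $\mathcal T$, the measure $E$ is the spectral measure of the group $e_z$, and
$$P=E(\operatorname{int}S)+\Pi P\Pi.\tag{7}$$
Since $|b_r'|\le2/r$, the operator $b$ commutes with $E$.

Let $\varpi_n(y)=(1+|y|/r_n)^2$. Define $\mathcal E$ and $\mathcal E'$ as the closures in $\mathcal H_\omega$ of the sequences satisfying, respectively,
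$$\sup_n r_n\!\int\|v_n(y)\|^4\varpi_n\,dy<\infty,\qquad \sup_n r_n\!\iint|v_n|^4\varpi_n\,dy\,dt<\infty.\tag{8}$$

Both spaces are invariant under $b$, $b^*$, $e_z$ and $c(y)T_\gamma$ for $c\in L^\infty$. They are invariant under $C_c^\infty$ multipliers, by Fourier expansion, and hence under $E$. The space $\mathcal E$ is invariant under every bounded $a(y)$ and every sequence $(M_{\xi_n})$.

Both spaces are also invariant under $P$. On each section, $P$ is a difference of two modulated Riesz projections. The Riesz projection is bounded on $L^4((1+|y|)^2dy)$, because the weight belongs to $A_4$ [8]. Dilation makes the bound uniform in $n$, and the Marcinkiewicz–Zygmund theorem extends it to Hilbert-space-valued functions.

Cauchy–Schwarz in (8), followed by approximation, gives two facts. First, if $v\in\mathcal E$, $0\le f_k\le1$ and $\operatorname{Av}f_k\to0$, then
$$\lim_{k\to\infty}\ \lim_\omega\int f_k(y)\|v_n(y)\|^2dy=0.\tag{9}$$
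Second, vectors in $\mathcal E'$ give no mass to vertical lines.

Put $\mathcal B=\Pi\mathcal E$ and $\mathcal B'=\Pi\mathcal E'$. Since $\partial S$ is bounded, $\mathcal B'\subseteq\mathcal B$. For $r\ge1$, direct integration gives
$$|(K_r^\pm f)(y,t)|\le C|f(t)|\frac{\sqrt r}{r+|y|}.$$
As $r\to\infty$, $K_r^+f$ concentrates at the bottom of each section and $K_r^-f$ at the top. Consequently $(K_{r_n}^\pm f_n)\in\mathcal B$ if $(f_n)$ is bounded in $L^2(I)$. It belongs to $\mathcal B'$ if $(f_n)$ is bounded in $L^\infty(I)$.

We shall use an averaging formula. Put $\Delta_u=\chi_I(t)e^{2\pi iu\alpha(t)}$. The set $\{|\nu-\alpha(t)|<\delta\}$ contains an open neighborhood of $\mathcal G$. Hence, for $v$ concentrated on $\mathcal G$ and any fixed $R$,
$$\lim_\omega\sup_{0\le u\le R}\|v_n(\cdot+u)-\Delta_uv_n\|=0 .$$
If $v$ and $w$ are both concentrated on $\mathcal G$, it follows that
$$\langle av,w\rangle=\lim_\omega\int\langle a_R(y)v_n(y),w_n(y)\rangle\,dy,\qquad a_R(y)=\frac1R\int_0^R\Delta_u^*\,a(y+u)\,\Delta_u\,du.\tag{10}$$

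The next lemma says that a fixed translation can couple only matching parts of the boundary.

**Lemma 3.6.** *If $v,w\in\mathcal E'$ are concentrated on $\mathcal G$, $|c|\le1$ and $\gamma\ne0$, then $\langle c(y)T_\gamma v,w\rangle=0$.*

*Proof.* In (10) we have $a_R(y)=T_\gamma\Theta_R(y,t)$, where
$$\Theta_R(y,t)=\frac1R\int_0^Rc(y+u)\,e^{-2\pi iu(\alpha(t+\gamma)-\alpha(t))}du$$
on $I\cap(I-\gamma)$, and $\Theta_R=0$ elsewhere. Let $\varsigma$ be the image of Lebesgue measure under $\alpha(t+\gamma)-\alpha(t)$. By rigidity, $\varsigma$ has no atoms. Wiener's lemma gives
$$\sup_y\int|\Theta_R(y,t)|^2dt\le\frac1R\int_{-R}^R|\hat\varsigma(u)|\,du=:o_R\to0 .$$
For a sequence satisfying the second condition in (8), Cauchy–Schwarz gives $\|\Theta_Rv_n\|^2\le Co_R^{1/2}$. Since $|\Theta_R|\le1$, we conclude that $\Theta_Rv\to0$ for every $v\in\mathcal E'$. ∎

For the staircase, translations with a diffuse distribution do not couple the boundary at all.

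**Lemma 3.7.** *In case (a), let $d\in\mathcal D$, and let $|c|\le1$ vanish wherever $d(y)\in G$. Then $a(y)=c(y)T_{d(y)}$ satisfies $\langle av,w\rangle=0$ for all $v,w\in\mathcal B$.*

*Proof.* By countable additivity, we may assume that each vector is concentrated on one $\mathcal G_j$ or on one vertical line. Translating, we may assume that each is concentrated on $\mathcal G$ or on $\{t=0\}$. This adds a constant to $d$ and multiplies $c$ by a unimodular function. It does not affect the bounds by $\sigma_k=\sigma_k^d$ used below. Write $N=N_k$, $R=R_k$ and $\delta=\delta_k$.

*Both vectors on $\mathcal G$.* Divide $I$ into cells $J_0,\dots,J_N$ of length $\delta$. On $J_j$, the function $\alpha$ differs by at most $2\epsilon_{N+1}$ from
$$\alpha_j=\sum_{n\le N,\ q_n\le j\delta}\epsilon_n .$$
Replacing $\alpha$ by these constants changes $a_R(y)$ by at most $8\pi R\epsilon_{N+1}$, which tends to zero as $k\to\infty$. Call the resulting operator $\tilde a(y)$.

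Fix $y$. For $s\in\mathbb Z$, let
$$Y_s=\{u\in[0,R]:c(y+u)\ne0,\ |d(y+u)-s\delta|<\delta\},\qquad\rho_s=|Y_s|/R.$$
Then $\rho_s\le\sigma_k(y)$ and $\sum_s\rho_s\le2$.

Let $f,f'\in L^2(I)$. Denote by $f_j,f'_j$ the Fourier transforms of their restrictions to $J_j$, taken to be zero for other indices. A translation by $d(y+u)$ couples $J_j$ to $J_{j+s}$ only when $|d(y+u)-s\delta|<\delta$. By Plancherel's theorem,
$$|\langle\tilde a(y)f,f'\rangle|\le\int\sum_s\frac1R\int_{Y_s}|F_{s,\xi}(u)|\,du\,d\xi,$$
where
$$F_{s,\xi}(u)=\sum_jf_j(\xi)\overline{f'_{j+s}(\xi)}\,e^{2\pi i(\alpha_j-\alpha_{j+s})u}.$$

The term $s=0$ contributes at most $\sigma_k(y)\|f\|\|f'\|$. For fixed $s\neq0$, the frequencies $\alpha_{j+s}-\alpha_j$ lie in $R^{-1}\mathbb Z$. Up to a common sign, each is the sum of the $\epsilon_n$ over a block of $|s|$ consecutive grid points. The decimal expansion of a sum of two such frequencies determines the sum of the indicators of the two blocks. It therefore determines the unordered pair of blocks.

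Expanding the fourth power now gives
$$\Big(\frac1R\int_0^R|F_{s,\xi}|^4\Big)^{1/4}\le2^{1/4}\Big(\sum_j|f_j(\xi)|^2|f'_{j+s}(\xi)|^2\Big)^{1/2}.$$
Apply Hölder's inequality on $Y_s$, and then Cauchy–Schwarz in $s$ and in $\xi$. We obtain
$$\|\tilde a(y)\|\le\sigma_k(y)+2^{1/4}\Big(\sum_s\rho_s^{3/2}\Big)^{1/2}\le3\sigma_k(y)^{1/4}.$$
By (10), (E3) and (9), letting $k\to\infty$ gives $\langle av,w\rangle=0$.

*One vector on each set.* By taking adjoints, we may assume that $v$ is on the line and $w$ is on $\mathcal G$. Choose the $v_n$ supported in $|t|<\delta$. Let $a'(y)$ be multiplication by the indicator of $\{t:c(y)\ne0,\ |t-d(y)|<\delta\}$. Then
$$|\langle av,w\rangle|^2\le\|v\|^2\langle a'w,w\rangle .$$
Formula (10) applies to the last inner product, and $\|a'_R(y)\|\le\sigma_k(y)$. Again (9) gives the result.

*Both vectors on the line.* Choose both sequences supported in $|t|<\delta/2$. Only the $y$ with $c(y)\ne0$ and $|d(y)|<\delta$ contribute. Their density is at most $\operatorname{Av}\sigma_k$, so (9) applies once more. ∎

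Let $\mathfrak B$ be the von Neumann algebra on $\mathcal B$ generated by
$$P,\qquad b,\qquad E(\cdot),\qquad \Pi\,c(y)T_\gamma\,\Pi\quad(c\in L^\infty,\ \gamma\in G).$$

**Lemma 3.8.** *The compression of $Z$ to $\mathcal B$ belongs to $\mathfrak B$.*

*Proof.* Let $\mathcal C$ consist of the bounded, uniformly norm-continuous functions $a(y)$ with the following property. For some $C$, each $a(y)$ is a linear combination of translations by sums of at most $C$ differences of nodes in $[y-C,y+C]$.

This is a unital $*$-algebra, invariant under conjugation by $e_z$. The map $z\mapsto e_zae_z^{-1}$ is norm continuous, by uniform continuity in $y$ and Bernstein's inequality in $\xi$. Therefore $a$ asymptotically commutes with the cutoffs $F(t/k,\nu/k)$, $F\in C_c^\infty$, and so preserves $\mathcal T$.

Let $\mathfrak A$ be the weakly closed span of the operators $ae_z$ on $\mathcal T\cap\mathcal E$. It is a von Neumann algebra containing every $E(Y)$.

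We claim that $\Pi\mathfrak A\Pi\subseteq\mathfrak B$. It suffices to consider $a\in\mathcal C$. By (E1), outside a set of arbitrarily small density we have a finite expansion
$$a(y)=\sum_ic_i(y)T_{d_i(y)},\qquad d_i\in\mathcal D,\quad |c_i|\le\|a\|.$$
Split each term according as $d_i(y)$ lies in a finite set $F\subseteq G$, in $G\setminus F$, or outside $G$.

The first part compresses to a sum of generators of $\mathfrak B$. The second tends strongly to zero as $F$ increases, by (E2) and (9). The third has zero compression in case (a), by Lemma 3.7, and is absent in case (b). Finally, (9) removes the exceptional set. This proves the claim.

By (3), $\Phi^*\Phi=PQP$, where
$$Q=\int_{|u|\le C}\bar\varphi\,a^{(u)}e_{(0,u)}\varphi\,du,\qquad a^{(u)}(y)=\Psi(y)^*\Psi(y+u).$$
Each $a^{(u)}$ lies in $\mathcal C$, and the integrand is norm continuous. Hence $Q\in\mathfrak A$. The locality of (3) and the bound $|b_r'|\le2/r$ also give
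$$\Phi^*b_r\Phi=PQ\,b_r(y)P+O(1/r).$$
Thus $Z=(PQP)^{-1}PQbP$ is a norm limit of linear combinations of the operators $(PQP)^jPQbP$.

Compress one of these to $\mathcal B$ and substitute (7) for every $P$ except the rightmost. The result is a finite sum of products of $\Pi P\Pi$, $b$ and elements of $\Pi\mathfrak A\Pi$. It therefore belongs to $\mathfrak B$. ∎

### F. Proof of Theorem 2.2

We verify the hypotheses of Lemma 3.2 for $X_{r_n}U^{-1}$ as $r_n\to\infty$. Section E applies to every subsequence.

*Condition (i).* Since $U^{-1}$ is a finite sum, it suffices to treat $X_{r_n}$. Suppose that (i) fails. As $G$ is countable, we may pass to a subsequence and find $\epsilon>0$ and $\xi_n$ with
$$e^{2\pi i\xi_n\gamma}\to1\quad(\gamma\in G),\qquad\|[M_{\xi_n},X_{r_n}]\|\ge\epsilon .$$
The unitary $(M_{\xi_n})$ preserves $\mathcal B$ and commutes with every generator of $\mathfrak B$. By Lemma 3.8, it commutes with $\Pi Z\Pi$. Also $M_\xi K_r^\pm=K_r^\pm M_\xi$. Hence
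$$\lim_\omega\langle[M_{\xi_n},X_{r_n}]f_n,f_n'\rangle=0$$
for all sequences $(f_n)$, $(f_n')$ bounded in $L^2(I)$. This is a contradiction.

*Condition (ii).* The space $\mathcal B'$ reduces $\mathfrak B$. For an interval $J\subseteq I$, let $\Sigma_J$ consist of the part of $\mathcal G_0$ over $\theta J$ and the part of $\mathcal G_1\cup\dots\cup\mathcal G_p$ over $J$. We claim that $E(\Sigma_J)$ commutes with $\mathfrak B$ on $\mathcal B'$.

It commutes with $P$, $b$ and $E$. Vertical lines carry no mass in $\mathcal B'$, so each vector there has the form $\sum_{j=0}^pW_jv_j$, with $v_j\in\mathcal E'$ concentrated on $\mathcal G$. In this decomposition $E(\Sigma_J)$ acts on every $v_j$ as $E(\theta J\times\mathbb R)$.

Now $W_i^{-1}cT_\gamma W_j$ has the form $c'(y)T_{\gamma'}$. If $\gamma'\neq0$, its matrix coefficients between these vectors vanish by Lemma 3.6. If $\gamma'=0$, it commutes with functions of $t$. This proves the claim.

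Let $J,J'\subseteq I$ be disjoint intervals, and let $|f_n|\le\chi_J$ and $|f_n'|\le\chi_{J'}$. The vectors $(K^+_{r_n}U^{-1}f_n)$ and $(K^-_{r_n}f_n')$ lie in $\mathcal B'$. They are concentrated on the disjoint sets $\Sigma_J$ and $\Sigma_{J'}$. The claim and Lemma 3.8 show that
$$\sup_{|f|\le\chi_J,\ |f'|\le\chi_{J'}}|\langle X_{r_n}U^{-1}f,f'\rangle|\to0 .$$

For $\gamma\ne0$, take $|J|<|\gamma|$ and $J'=(J+\gamma)\cap I$. By (5), this supremum bounds $\int_{J'}|(X_{r_n}U^{-1})_\gamma|$. Finitely many such intervals $J'$ cover the support of that coefficient. This proves (ii).

Lemmas 3.2 and 3.5 now give
$$-\operatorname{ind}U=\operatorname{ind}(X_{r_n}U^{-1})\to0 .$$
By (6), $\sum_j|I_j|\ell(\tau_j)=0$ for every additive $\ell$. Thus $\operatorname{SAF}(\theta)=0$, contrary to the hypothesis. ∎

### G. Proof of Theorem 2.3

The train (1) shows that (i) implies (ii). Clearly (ii) implies (iii) and (iv).

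Suppose that (i) fails. Choose a basis of $\Gamma$ whose positive cone contains $(0,1)$. Repeatedly replace one basis vector by the sum of the two, keeping $(0,1)$ in the cone. This is the continued fraction algorithm, and the cones shrink to the positive $\nu$-axis. We thus obtain a basis
$$(-a_2,h_1),\quad(a_1,h_2),\qquad a_1,a_2,h_1,h_2>0 .$$
Here $a_1h_1+a_2h_2=1$. The ratio $a_1/a_2$ is irrational, since otherwise (i) would hold.

Let $\theta$ exchange $I_1=[0,a_1)$ and $I_2=[a_1,a_1+a_2)$. Then $\tau_1=a_2$, $\tau_2=-a_1$, and
$$\operatorname{SAF}(\theta)=a_1\otimes a_2-a_2\otimes a_1\ne0 .$$

Every exchange domain $S$ with these data is a tile of $\Gamma$. Indeed, for $t\in I_j$, the section of $S+(-\tau_j,h_j)$ over $t$ begins where the section of $S$ ends. Iterating in both directions covers each vertical line over $I$, and further translates cover the plane. Since $|S|=1$, the overlaps have measure zero.

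With a sufficiently small staircase, Theorem 2.2(a) shows that (iii) fails. With $\alpha(t)=\varepsilon t^2$ and $\varepsilon$ small, Theorem 2.2(b) shows that (iv) fails. ∎

### H. Proof of Theorem 2.6

We use a theorem of Bownik [3, Theorem 1.7]. There is $c_1>0$ such that, for every $\mathcal O\subseteq\mathbb R$ of finite positive measure and every $0<\epsilon<1$, the space $L^2(\mathcal O)$ has a frame $\{e^{2\pi i\lambda t}\}_{\lambda\in\Lambda'}$ with the following properties. The ratio of its frame bounds is at most $(1+\epsilon)/(1-\epsilon)$, and distinct points of $\Lambda'$ are at least $c_1\epsilon^2/|\mathcal O|$ apart.

Take $\epsilon$ small. Let $\mathcal O$ be a dense open subset of $(0,1)$, of measure so small that this separation exceeds $2$ and $2|\mathcal O|<\varepsilon$. Put $S=\mathcal O\times(0,2)$.

For $g(x)=\sum_{\lambda\in\Lambda'}e^{2\pi i\lambda x}$, the bands $\lambda+(0,2)$ are disjoint, and
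$$\|Hg\|^2=\int_0^2\sum_{\lambda\in\Lambda'}\Big|\int_{\mathcal O}\eta(t,\nu)e^{-2\pi i(\nu+\lambda)t}dt\Big|^2d\nu .$$
The frame inequality proves the first assertion.

Now suppose that a train identifies $OPW^2(S)$ with lower bound $A$. By Lemma 3.1, estimate (4) holds for spreading functions supported in $[0,1]\times[0,2]$.

Choose $\phi$ with $\hat\phi\in C_c^\infty(0,2)$ whose translates by $\frac23\mathbb Z$ are orthonormal. For $f\in L^2(0,N)$, put
$$m(y)=\sum_{k=0}^{N-1}\phi(y-2k/3)\,\chi_{(0,1)}T_{-k}f .$$
Then $\|m\|=\|f\|$. By (4) and rapid decay, there is $L$, independent of $N$, such that $\Phi m$ has norm at most $A\|f\|/2$ outside $J=[-L,2N/3+L]$.

The operator $Vf=\chi_J\Phi m$ is a finite sum of translations whose coefficients are step functions. It is bounded below by $A/2$ on functions supported in $\mathcal O_N=\mathcal O+\{0,\dots,N-1\}$. Hence
$$X=\chi_{(0,N)}-V^*V/\|V\|^2$$
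has a compression to $L^2(\mathcal O_N)$ of norm $\rho<1$.

The coefficient $(X^k)_0$ is a step function. Its value at $t$ involves only finitely many translates of $t$. On a dense open set, each of these translates lies in $\mathcal O_N$ or outside $[0,N]$. There $(X^k)_0$ agrees with the corresponding coefficient of the $k$th power of the compression. It follows that $(X^k)_0\le\rho^k$ almost everywhere.

The trace property now gives
$$N(1-\rho^k)\le\operatorname{tr}(\chi_{(0,N)}-X^k)=\operatorname{tr}\Big(\chi_J-\big(\chi_J-VV^*/\|V\|^2\big)^k\Big)\le|J| .$$
Letting $k\to\infty$, we get $N\le2N/3+2L$. This is false for large $N$. ∎

## IV. Conclusion

For compact spreading supports of area one, sampling at a finite rate is a strictly stronger property than identifiability. The difference can depend on the arithmetic of the translations that pair the boundary. For lattices, the rationality condition of Pfander and Walnut describes exactly when all tiles can be sampled at a finite rate.

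Three questions are not settled here. We do not know whether the tiles of Example 2.4 with irrational $\zeta$ admit trains of infinite rate. For smooth rigid profiles, our proof needs the restriction on gap lengths, because Lemma 3.7 uses the staircase. Finally, we do not know whether $\operatorname{SAF}(\theta)=0$ suffices for sampling when the exchange domain is not a lattice tile.
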